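# The critical exponent of quasi-norm models for robust image alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust alignment by sparse and low-rank decomposition (RASL) has a nonconvex version built on the Schatten-$p$ and $\ell_p$ quasi-norms, which Hu, Xie, Cai and Han solve with $p=1/2$. We ask for which $p$ the correct alignment is a local minimizer of this model. Let $n$ images be drawn generically from an arbitrary textured space of dimension $r$, where $n>r\ge2$. We prove that local minimality is guaranteed if and only if $p<1/\lceil (n-1)/(n-r)\rceil$. For $n\ge 2r-1$ the critical exponent is therefore exactly $1/2$, and $p=1/2$ itself fails. The positive result covers translations, affine and projective maps, and random occlusions of any rate below one. It rests on a Hölder error bound with an optimal exponent. We also bound the bias caused by smoothing, and show that linearizing the constraint can destroy local minimality for every $p$.

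**Keywords:** image alignment, Schatten quasi-norm, Hölder error bound, exact penalty, higher-order rigidity

**MSC:** 90C26, 90C31, 94A08, 15A83

## 1 Introduction

We study the following model for aligning a batch of $n$ images:

$$
\min_{A,E,\tau}\ \Big\{\Phi_p(A,E):=\|A\|_{*,p}^p+\lambda\|E\|_p^p\ \Big|\ D\circ\tau=A+E\Big\},\tag{1.1}
$$

where $0<p\le1$, $\lambda>0$, $\|A\|_{*,p}^p=\sum_j\sigma_j(A)^p$ and $\|E\|_p^p=\sum_{x,i}|E_{xi}|^p$. The $i$-th column of $D\circ\tau$ is the $i$-th image, warped by a transformation $\tau_i$, sampled at the pixels and normalized. The premise is that correctly aligned images lie in a space of low dimension $r$, apart from sparse occlusions.

The case $p=1$ is the RASL model of Peng et al. [1]. Shang et al. [2] align images with $p=1/2$ and $p=2/3$. Hu, Xie, Cai and Han [3] take $p=1/2$, smooth the quasi-norms, linearize the constraint, and solve the resulting weakly convex problem by distributed Douglas-Rachford splitting. They observe solutions of lower rank than for $p=1$. They write the objective as

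$$
\Psi_p(A,E):=\|A\|_{*,p}+\lambda\|E\|_p
$$

and compute with the proximal maps of the smoothed terms of $\Phi_p$. We treat both objectives.

Their choice of exponent raises a question that comes before the choice of algorithm: *for which $p$ is the correct alignment a local minimizer of (1.1)?* When it is not, the objective can be lowered by misaligning the images slightly.

Without transformations, exact recovery is well understood for the convex model [4, 5], and Gong, Lai and Ma [6] prove sharp local minimality for a factorized nonconvex model. With transformations, Li, Tofighi and Monga [7] give recovery conditions for a linearized subproblem of rank one. Yao, Peng and Tsakiris [8] show that a generic low-rank matrix is identifiable after its columns have been permuted separately. Landa and Shkolnisky [9] recover a low-rank covariance from moments of cyclically shifted samples. Haase, Heldmann and Lellmann [10] discuss drawbacks of the convex objective in groupwise registration. We know of no exactness theorem for the nonlinear model (1.1) with $r\ge2$, and of no result that distinguishes between exponents $p<1$.

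One might expect every $p<1$ to work. A misalignment of size $t$ changes the $r$ leading singular values by $O(t)$, while a new singular value of size $t$ costs $t^p$. The expectation is wrong, because the images can sometimes be moved in a coordinated way that raises the rank only at a higher order in $t$. We determine the largest possible order. For $n>r\ge2$ put

$$
k(n,r):=\Big\lceil\frac{n-1}{n-r}\Big\rceil .\tag{1.2}
$$

Let the aligned images be drawn generically from an $r$-dimensional space $U$. We require only that $U$ is textured and is resolved by the pixels, in the sense of Section 3. Theorems 4.2 and 5.1 give the following answer.

> The correct alignment is a local minimizer of (1.1) for every such $U$ if and only if $p<1/k(n,r)$.

For $r=9$, for example, the threshold is $1/9$, $1/5$ and $1/4$ with 10, 11 and 12 images. It is $1/3$ with 13 to 16 images, and $1/2$ with 17 or more. No number of images makes $p=1/2$, $2/3$ or $1$ safe.

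The positive half also holds under heavy occlusion, and it yields a bound on the bias of the smoothing in [3]. The negative half has two companions. No exponent guarantees global minimality, and no exponent guarantees local minimality in the linearized problem of [1, 3].

Several of our tools are borrowed. The passage from a Hölder error bound to an exact fractional penalty is classical [11]. Motions that are obstructed only at higher order are familiar from the rigidity of frameworks [12]. Lemma 4.1 is the standard construction of the characteristic variety [13], and the tangent space argument in Theorem 4.1 follows [5, 14]. Our contribution is the error bound for alignment, its exact exponent and the matching examples.

Section 2 fixes notation and writes (1.1) in local coordinates. Section 3 states the assumptions. Section 4 proves the error bound and exactness, Section 5 proves sharpness, and Section 6 concludes.

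## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\mathbf 1$ for the vector of ones. Products, quotients and powers of vectors are taken entrywise. For a matrix $M$, the matrix $M^{[a]}$ is obtained by raising its nonzero singular values to the power $a$. Near a matrix $M$ of rank $r$, the function

$$
F_p(A):=\sum_{j\le r}\sigma_j(A)^p
$$

is real analytic, and $\nabla F_p(M)=pM^{[p-1]}$.

**Definition 2.1.** A property holds for *generic* points of a real vector space if it holds outside the zero set of a nonzero polynomial. A set of points *determines* a space of functions if no nonzero function in the space vanishes at all these points.

We use two classical results.

**Lemma 2.1** (Holmgren; see [15, Chapter 3]). *Let a smooth vector function solve a square homogeneous linear system of differential equations of order $j$ with real analytic coefficients. Suppose that it vanishes on one side of an analytic hypersurface near a point $x$ of that hypersurface. If the order $j$ symbol at $x$ is invertible in the normal direction, then the function vanishes near $x$.*

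An *exterior normal* to a closed set $Z$ at $x\in Z$ is a nonzero normal at $x$ to a sphere through $x$ whose open ball is disjoint from $Z$.

**Lemma 2.2** (Bony [16]). *If a locally Lipschitz vector field is orthogonal to every exterior normal of a closed set $Z$, then $Z$ is invariant: every integral curve that meets $Z$ lies in $Z$.*

### 2.1 Local formulation of problem (1.1)

Let $\mathfrak g$ be a finite-dimensional Lie algebra of real analytic vector fields on $\mathbb R^d$, with a fixed norm. The fields act on functions by differentiation, and $\exp X$ is the time-one flow of $X$. Translations, Euclidean motions, affine maps and projective maps all arise in this way.

Let $U\subset C^\infty(\mathbb R^d)$ have dimension $r\ge2$, and let $n>r$. The observed images $I_i$ and the correct transformations $\tau_i^*$ satisfy

$$
I_i\circ\tau_i^*=u_i+e_i,\qquad u_i\in U,\quad i=1,\dots,n,
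$$

where $e_i$ is the occlusion. We call $u=(u_1,\dots,u_n)$ the *batch*.

Transformations near the correct ones have the form $\tau_i=\tau_i^*\circ\exp X_i$ with small $X_i\in\mathfrak g$. Alignment is defined only up to a common transformation, so we fix $X_1=0$. Let $S$ denote sampling at a fixed set of $m$ pixels, and put

$$
d_i(X):=S\big((u_i+e_i)\circ\exp X_i\big),\qquad D(X):=\Big[\frac{d_i(X)}{\|d_i(X)\|}\Big]_{i=1}^n .
$$

A point $z=(A,E,X)$ is *feasible* if $A+E=D(X)$. The correct solution is

$$
z^*=(A^*,E^*,0),\qquad A^*=\Big[\frac{Su_i}{\|d_i(0)\|}\Big]_{i=1}^n,\quad E^*=\Big[\frac{Se_i}{\|d_i(0)\|}\Big]_{i=1}^n .
$$

Let $U_j$ be the span of the functions $Y_1\cdots Y_av$ with $0\le a\le j$, $Y_b\in\mathfrak g$ and $v\in U$. It is finite-dimensional, and $U_0=U$. At each pixel, Taylor's formula reads

$$
v\circ\exp Y=\sum_{a=0}^{j}\frac{Y^av}{a!}+O(\|Y\|^{j+1}).\tag{2.1}
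$$

## 3 Assumptions on the images and the occlusions

**Assumption 1** (Texture). For every nonzero $Y\in\mathfrak g$ and every $j\ge1$, we have $Y^jU\not\subset U_{j-1}$.

Some such condition is needed. If $YU\subset U$, as for rotations of radially symmetric images, each image can be moved separately without raising the rank. The next lemma shows that the condition is mild.

**Lemma 3.1.** *Assumption 1 holds in each of the following cases.*

1. *$\mathfrak g$ consists of translations and $U\subset L^2(\mathbb R^d)$.*
2. *The joint support $Z$ of the functions in $U$ is invariant under no nonzero field in $\mathfrak g$.*

*Proof.* Suppose that $Y^jU\subset U_{j-1}$ with $Y\neq0$. A basis of $U$, written as a vector function $\mathbf v$, then solves $Y^j\mathbf v=B\mathbf v$. Here $B$ is a matrix differential operator of order less than $j$ with analytic coefficients. The order $j$ symbol of this system is $\langle Y(x),\xi\rangle^j$ times the identity.

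In case 1 the coefficients are constant, and the determinant of the full symbol is a nonzero polynomial. The Fourier transform of $\mathbf v$ therefore vanishes almost everywhere, which is impossible.

In case 2, let $\xi$ be an exterior normal to $Z$ at $x$. If $\langle Y(x),\xi\rangle\ne0$, Lemma 2.1 shows that $\mathbf v$ vanishes near $x$, contrary to $x\in Z$. Thus $Y$ is orthogonal to every exterior normal. By Lemma 2.2, $Z$ is invariant under $Y$, a contradiction. ∎

**Remark 3.1.** Case 2 covers objects on a blank background whose outline has no continuous symmetry. A field that leaves a finite union of disjoint closed cubes invariant vanishes at their corners, so admissible compact supports exist for every $\mathfrak g$. For projective maps of the plane, one square is enough.

A pixel $x$ is *clean* in image $i$ if $e_i$ vanishes near $x$. Let $\Omega$ be the set of clean pairs $(x,i)$.

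**Assumption 2** (Occlusions). Each $e_i$ is locally Lipschitz, and $e_i(x)\neq0$ at every pixel $x$ that is not clean in image $i$. Every pixel is clean in at least $r$ images.

**Assumption 3** (Resolution). There is an integer $N$ with $r<N\le n$ such that, for every window $J$ of $N$ consecutive indices, the set $\mathcal P_J$ of pixels clean in all images of $J$ determines $U_{k(N,r)}$.

**Remark 3.2.** Put $k=k(N,r)$. There are $\dim U_k$ disjoint balls such that any choice of one point from each ball determines $U_k$. Without occlusions, Assumptions 2 and 3 therefore hold with $N=n$ on every grid that meets these balls.

Suppose next that each ball contains at least $\theta m$ pixels, and that the pairs $(x,i)$ are occluded independently with probability $\alpha<1$, with arbitrary nonzero values. If $(1-\alpha)n\ge2r$, the union bound and Chernoff's inequality show that the two conditions on $\Omega$ fail with probability at most

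$$
m\,e^{-(1-\alpha)n/8}+n\dim U_k\;e^{-\theta m(1-\alpha)^N}.
$$

With $N=2r-1$ we get $k=2$ at any occlusion rate below one, provided $n\gg\log m$ and $m\gg\log n$.

## 4 Error bound and exactness below the critical exponent

We need two lemmas. The first provides linear measurements that isolate the individual terms of (2.1).

**Lemma 4.1.** *Under Assumption 1 there are finitely many pairs $(\omega,\ell)$ of real-linear maps $\omega:\mathfrak g\to\mathbb C$ and $\ell:U\to\mathbb C$, with $\ell\ne0$, that have the following properties.*

1. *The only common zero of the maps $\omega$ is $0$.*
2. *For each pair and each $j\ge1$ there is a real-linear map $\phi_j:U_j\to\mathbb C$ that vanishes on $U_{j-1}$ and satisfies*

$$
\phi_j(Y^jv)=\omega(Y)^j\ell(v)\qquad(Y\in\mathfrak g,\ v\in U).
$$

*Proof.* Put $U_{-1}=0$ and $\mathcal M=\bigoplus_{j\ge0}(U_j/U_{j-1})\otimes\mathbb C$. Each field induces an operator on $\mathcal M$ that raises the degree by one. These operators commute, because the commutator of two fields lies in $\mathfrak g$ and so maps $U_j$ into $U_{j+1}$. Hence $\mathcal M$ is a module over the polynomial ring $\operatorname{Sym}(\mathfrak g\otimes\mathbb C)$. It is generated by the finite-dimensional space $U$.

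Fix a nonzero $Y_0\in\mathfrak g$. By Assumption 1, no power of $Y_0$ annihilates $\mathcal M$. The Nullstellensatz gives a maximal ideal $\mathfrak m$ that contains the annihilator of $\mathcal M$ but not $Y_0$. This ideal is generated by the elements $Y-\omega(Y)$ for some linear $\omega$, and $\omega(Y_0)\ne0$.

We have $\mathfrak m\mathcal M\ne\mathcal M$. Otherwise Nakayama's lemma would give an element of $1+\mathfrak m$ in the annihilator, hence in $\mathfrak m$. Choose a nonzero linear functional $\phi$ on $\mathcal M$ that vanishes on $\mathfrak m\mathcal M$. Then $\phi(Yw)=\omega(Y)\phi(w)$ for all $w\in\mathcal M$. Its restriction $\ell$ to $U$ is nonzero, because $U$ generates $\mathcal M$. Composing $\phi$ with $U_j\to U_j/U_{j-1}$ gives $\phi_j$.

Repeat the construction with $Y_0$ in the common kernel of the maps $\omega$ found so far. After at most $\dim\mathfrak g$ steps that kernel is zero. ∎

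The second lemma is the source of the number (1.2).

**Lemma 4.2.** *Let $\ell:U\to\mathbb C$ be real-linear and nonzero, let $N>r$, and put $k=k(N,r)$. For $(u_1,\dots,u_N)\in U^N$ let*

$$
\mathcal C=\{(h(u_i))_{i=1}^N\mid h:U\to\mathbb C\text{ real-linear}\}.
$$

*For generic $(u_1,\dots,u_N)$, every $s\in\mathbb C^N$ such that $(s_i^{\,j}\ell(u_i))_{i=1}^N\in\mathcal C$ for $j=1,\dots,k$ is a constant vector.*

*Proof.* A nonzero polynomial on $(U\otimes\mathbb C)^N$ cannot vanish identically on $U^N$, so we may allow complex $u_i$. We restrict to the Zariski open set on which the $u_i$ span $U\otimes\mathbb C$ and all $\ell(u_i)$ are nonzero.

Dividing the $i$-th coordinate by $\ell(u_i)$ turns $\mathcal C$ into an $r$-dimensional subspace $\mathcal C'$ that contains $\mathbf 1$. Such subspaces form a Grassmannian of dimension $(r-1)(N-r)$. The map $(u_i)\mapsto\mathcal C'$ is a morphism onto this Grassmannian, as one sees by completing $\ell$ to a coordinate system. It therefore suffices to show that the subspaces containing

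$$
W_s:=\operatorname{span}\{\mathbf 1,s,\dots,s^k\}
$$

for some nonconstant $s$ form a set of smaller dimension.

Fix the partition of the indices into the $q\ge2$ level sets of $s$. There are finitely many such partitions. Replacing $s$ by $as+b\mathbf 1$ with $a\neq0$ leaves $W_s$ unchanged, so we may fix two values of $s$, and $q-2$ parameters remain. By Vandermonde's determinant, $\dim W_s=\mu+1$ with $\mu=\min\{k,q-1\}$.

The $r$-dimensional subspaces containing a given $W_s$, if there are any, form a variety of dimension $(r-1-\mu)(N-r)$. The set in question thus has codimension at least $\mu(N-r)-(q-2)$. If $\mu=q-1$, this number is positive because $N>r$. If $\mu=k$, it is positive because $k(N-r)\ge N-1\ge q-1$. ∎

For a feasible point $z$, define its distance from the correct solution and its residual by

$$
\Delta(z):=\|A-A^*\|+\|E-E^*\|+\|X\|,\qquad \eta(z):=\sigma_{r+1}(A)+\|E_\Omega\|,
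$$

where $E_\Omega$ consists of the entries of $E$ in $\Omega$.

**Theorem 4.1** (Error bound). *Let Assumption 1 hold. For a generic batch $u\in U^n$, and for all pixel sets and occlusions that satisfy Assumptions 2 and 3, there are $\kappa,\delta>0$ such that*

$$
\Delta(z)^k\le\kappa\,\eta(z),\qquad k=k(N,r),\tag{4.1}
$$

*for every feasible $z$ with $\Delta(z)\le\delta$.*

*Proof.* We require that any $r$ of the $u_i$ be independent. We also require the conclusion of Lemma 4.2 for every window of more than $r$ indices and every $\ell$ from Lemma 4.1. These are finitely many generic conditions, and they do not involve the pixels or the occlusions.

Write $L^*:=[Su_i]_{i=1}^n=VC$, where $V\in\mathbb R^{m\times r}$ samples a basis of $U$ and $C\in\mathbb R^{r\times n}$. Any $r$ columns of $C$ are independent. A subscript $J$ denotes restriction to the pixels in $\mathcal P_J$ and the images in $J$. By Assumption 3, $V_J$ has rank $r$. In particular $d_i(0)\ne0$, and $D$ is Lipschitz near $0$.

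For feasible $z$, let $A_r$ be a best approximation of $A$ of rank at most $r$, and put $L=A_r\operatorname{diag}(\|d_i(X)\|)$. Then $\operatorname{rank}L\le r$, and $L\to L^*$ as $z\to z^*$. Feasibility gives

$$
L_{xi}=(u_i\circ\exp X_i)(x)+O(\eta),\qquad (x,i)\in\Omega.\tag{4.2}
$$

*Step 1: $\|X\|^k=O(\eta)$.* Otherwise there is a sequence of feasible points tending to $z^*$ with $t:=\|X\|>0$ and $\eta=o(t^k)$. Along a subsequence, $X/t\to\bar X$, where $\|\bar X\|=1$ and $\bar X_1=0$.

Fix a window $J$ and a pair $(\omega,\ell)$. By Assumption 3, sampling identifies $U_k$ with a subspace of $\mathbb R^{\mathcal P_J}$. Extend $\phi_1,\dots,\phi_k$ linearly to $\mathbb R^{\mathcal P_J}$. By (2.1) and (4.2), the $i$-th column of $L_J$ is

$$
\sum_{a=0}^k\frac{X_i^au_i}{a!}+o(t^k).
$$

The map $\phi_j$ annihilates the terms with $a<j$, and the terms with $a>j$ are $O(t^{j+1})$. Hence

$$
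j!\,t^{-j}\phi_jL_J\ \longrightarrow\ \big(\omega(\bar X_i)^j\ell(u_i)\big)_{i\in J},\qquad j=1,\dots,k.\tag{4.3}
$$

The left side lies in the complex row space of $L_J$. The matrices $L_J$ have rank at most $r$ and tend to $V_JC_J$, which has rank $r$. Their row spaces therefore converge to the complex row space of $C_J$, which is the space $\mathcal C$ of Lemma 4.2. So the right side of (4.3) lies in $\mathcal C$, and that lemma shows that $\omega(\bar X_i)$ is constant on $J$.

This holds for every $\omega$, so $\bar X_i$ is constant on $J$ by Lemma 4.1. The windows overlap and $\bar X_1=0$. Thus $\bar X=0$, a contradiction.

*Step 2: the clean entries control $L$.* The tangent space at $L^*$ to the manifold of rank $r$ matrices consists of the matrices $H=VB+WC$. Suppose that $H_\Omega=0$. On each window, $V_JB_J=-W_JC_J$, so $B_J=G_JC_J$ for some $r\times r$ matrix $G_J$.

Consecutive windows share $N-1\ge r$ columns, and these columns of $C$ span $\mathbb R^r$. Hence all $G_J$ equal one matrix $G$, and $H=(VG+W)C$. Each row of $H$ lies in the row space of $C$ and, by Assumption 2, has at least $r$ zeros. Therefore $H=0$.

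It follows that $\|L-L^*\|=O(\|(L-L^*)_\Omega\|)$ for matrices $L$ of rank at most $r$ near $L^*$. Indeed, if this failed, a limit of normalized differences would be a unit tangent vector vanishing on $\Omega$.

By (4.2), we now have $\|L-L^*\|=O(\|X\|+\eta)$. The same bound follows for $A-A^*$, and then for $E-E^*$ because $E=D(X)-A$. Step 1 gives $\Delta=O(\eta^{1/k})$. ∎

We now deduce exactness and treat the quadratic smoothing of [3]. With the additive constant that makes it continuous, the smoothed function is

$$
h_\varepsilon(y)=\begin{cases}|y|^p,&|y|>\varepsilon,\\[2pt] \frac p2\varepsilon^{p-2}y^2+\big(1-\frac p2\big)\varepsilon^p,&|y|\le\varepsilon.\end{cases}
$$

Put $\Phi_{p,\varepsilon}=\sum_jh_\varepsilon(\sigma_j(A))+\lambda\sum_{x,i}h_\varepsilon(E_{xi})$.

**Theorem 4.2** (Exactness). *In the setting of Theorem 4.1, let $0<p<1/k$ and $\lambda>0$.*

1. *There is $c>0$ such that $\Phi_p(z)\ge\Phi_p(z^*)+c\,\Delta(z)^{kp}$ for all feasible $z$ near $z^*$. In particular, $z^*$ is a strict local minimizer of (1.1).*
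2. *If $E^*\ne0$, the same holds for $\Psi_p$.*
3. *For all small $\varepsilon>0$, the function $\Phi_{p,\varepsilon}$ has a local minimizer $z_\varepsilon$ on the feasible set with*

$$
\Delta(z_\varepsilon)=O\big(\varepsilon^{(2-p)/(2k-1)}\big).
$$

*Proof.* Near $z^*$, the $r$ leading singular values of $A$ and the entries of $E$ outside $\Omega$ stay away from zero. Their $p$-th powers are Lipschitz there, so

$$
\begin{aligned}
\|A\|_{*,p}^p-\|A^*\|_{*,p}^p&\ge\sigma_{r+1}(A)^p-O(\Delta),\\
\|E\|_p^p-\|E^*\|_p^p&\ge\|E_\Omega\|^p-O(\Delta).
\end{aligned}\tag{4.4}
$$

By (4.1), any combination of the left sides with fixed positive weights is at least $\kappa_1\Delta^{kp}-\kappa_2\Delta$ for some $\kappa_1,\kappa_2>0$. Since $kp<1$, part 1 follows.

The function $y\mapsto y^{1/p}$ is convex and has a positive derivative at every $y>0$. If $E^*\neq0$, then $\Psi_p(z)-\Psi_p(z^*)$ is therefore bounded below by such a combination. This proves part 2.

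For part 3, note that $h_\varepsilon(y)-h_\varepsilon(0)\ge\frac p2\min\{\varepsilon^{p-2}y^2,|y|^p\}$. For small $\varepsilon$, smoothing does not affect the terms that stay away from zero. The argument for (4.4) then gives

$$
\Phi_{p,\varepsilon}(z)-\Phi_{p,\varepsilon}(z^*)\ge\kappa_3\min\{\varepsilon^{p-2}\Delta^{2k},\Delta^{kp}\}-\kappa_4\Delta ,
$$

with positive constants independent of $\varepsilon$.

Decrease $\delta$ so that this bound holds, and $\kappa_3\Delta^{kp}>\kappa_4\Delta$, for $0<\Delta\le\delta$. Let $z_\varepsilon$ minimize $\Phi_{p,\varepsilon}$ over the compact set of feasible points with $\Delta\le\delta$. At $z_\varepsilon$ the left side is nonpositive, so $\kappa_3\varepsilon^{p-2}\Delta^{2k}\le\kappa_4\Delta$. This is the stated estimate. For small $\varepsilon$ it gives $\Delta(z_\varepsilon)<\delta$, so $z_\varepsilon$ is a local minimizer. ∎

## 5 Sharpness of the exponent

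In this section $\mathfrak g$ contains the translation field $\partial=\partial/\partial x_1$, there are no occlusions, and $k=k(n,r)$. Note that $k\ge2$. Let $f\in C_c^\infty(\mathbb R^d)$ be **any** nonzero picture, and put

$$
U=\operatorname{span}\{f,\partial f,\dots,\partial^{r-1}f\}.\tag{5.1}
$$

We allow **any** pixel set that determines $U$. By Remarks 3.1 and 3.2, this includes instances that satisfy Assumptions 1–3 with $N=n$. The space (5.1) arises as the Taylor approximation to copies of $f$ under slight horizontal motion blur.

Let $\ell(v)$ be the coefficient of $\partial^{r-1}f$ in $v\in U$. Call a batch *monic* if it spans $U$ and $\ell(u_i)=1$ for all $i$. Rescaling $u_i$ changes at most the sign of a column of $D(X)$. It is therefore enough to study monic batches, and an open set of monic batches generates an open subset of $U^n$.

For a monic batch, write $u_i=\sum_{a=0}^{r-1}(c_a)_i\,\partial^af$ with $c_a\in\mathbb R^n$. Thus $c_{r-1}=\mathbf 1$, and we set $c_a=0$ for $a<0$ and $a\ge r$. Let $\mathcal C(u)$ be the real span of the $c_a$.

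For $s\in\mathbb R^n$, let $D_u(s)$ denote $D(X)$ with $X_i=s_i\partial$. The first-order change in the contribution of the leading singular values is

$$
\Gamma_p(u,s):=\frac{d}{dt}\Big|_{t=0}F_p(D_u(ts)).
$$

### 5.1 Misalignments that raise the rank only at order $k$

Put $s^0=(0,1,\dots,n-1)$ and $\pi_i=1/\prod_{j\ne i}(s_i^0-s_j^0)$. Lagrange interpolation gives $\langle\pi,(s^0)^b\rangle=0$ for $0\le b\le n-2$. Define $\mathcal C^0\subset\mathbb R^n$ by

$$
(\mathcal C^0)^\perp=\operatorname{span}\{\pi\,(s^0)^{a(k-1)}\mid 0\le a<n-r\}.
$$

By (1.2), $(k-1)(n-r)\le n-2$. The vectors $\pi(s^0)^b$ with $0\le b<(k-1)(n-r)$ are therefore independent. Consequently $\dim\mathcal C^0=r$, and the following two properties hold.

- **(a)** The vectors $\mathbf 1,s^0,\dots,(s^0)^{k-1}$ lie in $\mathcal C^0$.
- **(b)** If $y_1,\dots,y_{k-1}\in(\mathcal C^0)^\perp$ and $\sum_j(s^0)^{j-1}y_j=0$, then all $y_j$ vanish.

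**Lemma 5.1.** *Let $u^0$ be monic with $\mathcal C(u^0)=\mathcal C^0$. There is a smooth map $s(t,u)$, defined for small $t$ and monic $u$ near $u^0$, such that $s(0,u^0)=s^0$, $s_1(t,u)=0$ and*

$$
\sigma_{r+1}\big(D_u(t\,s(t,u))\big)\le K|t|^k,\qquad K:=1+\frac{\|S\partial^{r-1+k}f\|\,\|(s^0)^k\|}{\min_i\|Su_i^0\|}.
$$

*Proof.* By (2.1), the matrix $D_u(ts)$ before normalization equals

$$
\sum_{a=0}^{r-1+k}(S\partial^af)\,R_a^\top+O(|t|^{k+1}),\qquad R_a:=\sum_{b=0}^k\frac{(ts)^b}{b!}\,c_{a-b}.\tag{5.2}
$$

For $a<r$ we have $R_a=c_a+O(t)$. For $1\le j\le k$ we have $R_{r-1+j}=t^j\tilde R_j$, where $\tilde R_j=s^j/j!+O(t)$ is a polynomial in $(t,s,u)$.

Choose an $(n-r)\times n$ matrix $H$, depending smoothly on $R_0,\dots,R_{r-1}$, whose kernel is their span. Consider the equations

$$
H\tilde R_j=0,\qquad j=1,\dots,k-1.\tag{5.3}
$$

By (a), they hold at $(t,s,u)=(0,s^0,u^0)$. When $t=0$, the matrix $H$ does not depend on $s$. The derivative of (5.3) with respect to $s$ at this point is thus

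$$
v\longmapsto\Big(\frac{H\big((s^0)^{j-1}v\big)}{(j-1)!}\Big)_{j=1}^{k-1}.
$$

Its adjoint is injective by (b), so it is surjective. By (a), it annihilates $\mathbf 1$, so it remains surjective on $\{v\mid v_1=0\}$. The implicit function theorem gives a smooth solution $s(t,u)$ of (5.3) with $s_1=0$.

Along this solution, the terms of (5.2) with $a<r-1+k$ sum to a matrix of rank at most $r$. The last term is $t^k(S\partial^{r-1+k}f)(s^k)^\top/k!$. Normalizing the columns and shrinking the neighborhood gives the bound. ∎

### 5.2 Failure at and above the critical exponent

We next show that the leading singular values change at first order along such a misalignment. The effect is strong when the images are highly correlated.

**Lemma 5.2.** *There are a nonzero $\bar u\in U$, a number $\gamma>0$ and monic batches $u^\rho$, $\rho>0$, with $\mathcal C(u^\rho)=\mathcal C^0$, such that, as $\rho\downarrow0$, every $u_i^\rho$ tends to $\bar u$ and*

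$$
p^{-1}\rho^{1-p}\,\Gamma_p(u^\rho,s^0)\longrightarrow\gamma\qquad\text{uniformly in }p\in(0,1].
$$

*Proof.* Let $P$ be the orthogonal projection onto $SU$. The endomorphism $Sv\mapsto PS\partial v$ of $SU$ sends $Sf$ to $S\partial f$, so it is not a multiple of the identity. Choose $\bar u$ with $\ell(\bar u)=1$ such that $S\bar u$ is not an eigenvector. Put

$$
q_0=\frac{S\bar u}{\|S\bar u\|},\qquad w=\frac{(I-q_0q_0^\top)S\partial\bar u}{\|S\bar u\|}.
$$

Then $Pw\neq0$ and $Pw\perp q_0$.

Complete $q_0$ and $q_1=Pw/\|Pw\|$ to an orthonormal basis $q_0,\dots,q_{r-1}$ of $SU$. Write $s^0=\bar s\mathbf 1+\tilde s$ with $\tilde s\perp\mathbf 1$. Complete $y^1=\tilde s/\|\tilde s\|$ to an orthonormal basis $y^1,\dots,y^{r-1}$ of $\mathcal C^0\cap\mathbf 1^\perp$.

Since $U=\ker\ell\oplus\mathbb R\bar u$, there is a basis $b_1,\dots,b_{r-1}$ of $\ker\ell$ with $Sb_a-\|S\bar u\|q_a\in\mathbb Rq_0$. Define

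$$
u_i^\rho=\bar u+\rho\sum_{a=1}^{r-1}y_i^ab_a,\qquad Q=\sum_{a=1}^{r-1}q_a(y^a)^\top .
$$

This batch is monic, $\mathcal C(u^\rho)=\mathcal C^0$, and

$$
D_{u^\rho}(0)=q_0\mathbf 1^\top+\rho Q+O(\rho^2).\tag{5.4}
$$

For small $\rho$, the leading term in the singular value decomposition of $q_0\mathbf 1^\top+\rho Q$ is $q_0\mathbf 1^\top$. This term depends smoothly on the matrix near $q_0\mathbf 1^\top$. Splitting it off from (5.4) gives $D_{u^\rho}(0)=M_1+\rho M_2$, where $M_1=q_0\mathbf 1^\top+O(\rho^2)$, $\operatorname{rank}M_2=r-1$ and $M_2\to Q$. Hence

$$
p^{-1}\rho^{1-p}\nabla F_p(D_{u^\rho}(0))=\rho^{1-p}\|M_1\|^{p-2}M_1+M_2^{[p-1]}.
$$

The nonzero singular values of $M_2$ tend to one, so $M_2^{[p-1]}\to Q$ uniformly in $p$. The coefficient of $M_1$ is uniformly bounded.

The derivative of $D_{u^\rho}(ts^0)$ at $t=0$ tends to $w(s^0)^\top$, which is orthogonal to $q_0\mathbf 1^\top$. The required limit therefore exists and equals

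$$
\gamma=\langle Q,w(s^0)^\top\rangle=\|Pw\|\,\|\tilde s\|>0.\qquad∎
$$

The outer iterations of [1, 3] linearize the constraint. At the correct transformations, their inner problem has the constraint

$$
D(0)+D'(0)X=A+E.\tag{5.5}
$$

**Theorem 5.1** (Sharpness). *Let $U$ be given by (5.1), with any pixel set that determines it, and let $n>r\ge2$. The following statements hold for every $\lambda>0$ and for both objectives $\Phi_p$ and $\Psi_p$.*

1. *There is a nonempty open set of batches for which $z^*$ is not a local minimizer for any $p\in[1/k,1]$. For these batches, (4.1) fails with every exponent smaller than $k$.*
2. *For each $p\in(1/2,1]$ and almost every batch, $z^*$ is not a local minimizer.*
3. *For each $p\in(0,1]$ and almost every batch, $z^*$ is not a local minimizer under the linearized constraint (5.5).*
4. *For each $p\in(0,1]$ there is a nonempty open set of batches for which $z^*$ is not a global minimizer.*

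*Proof.* All comparison points below have $E=0$. At such points $\Psi_p=\Phi_p^{1/p}$, and $\lambda$ plays no role.

*Part 1.* Apply Lemma 5.1 with $u^0=u^\rho$. Its constant $K$ stays bounded as $\rho\downarrow0$, while $\Gamma_{1/k}(u^\rho,s^0)\to\infty$ by Lemma 5.2. Fix $\rho$ so small that

$$
\Gamma_p(u^\rho,s^0)>0\ \text{ for all }p\in(0,1],\qquad\Gamma_{1/k}(u^\rho,s^0)>nK^{1/k}.\tag{5.6}
$$

By continuity and compactness, these inequalities persist for $p\in[1/k,1]$ when $(u^\rho,s^0)$ is replaced by $(u,s(0,u))$, with $u$ monic and near $u^\rho$.

Consider the feasible point $z_t$ with $X_i=ts_i(t,u)\partial$ and $E=0$. For small $t<0$,

$$
\Phi_p(z_t)-\Phi_p(z^*)\le-\Gamma_p(u,s(0,u))\,|t|+nK^p|t|^{kp}+O(t^2).
$$

If $kp>1$, the right side is negative by the first inequality in (5.6). If $kp=1$, it is negative by the second. Moreover $\eta(z_t)=O(|t|^k)$, while $\Delta(z_t)$ is at least a positive multiple of $|t|$. This proves the claim about (4.1).

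*Parts 2 and 3.* Fix $p$ and keep the same $\rho$. Since $s^0\in\mathcal C(u^\rho)$, there is a linear functional $h$ on $U$ with $h(u_i^\rho)=s_i^0$. For a general batch put

$$
v_i(u)=\frac{h(u_i)}{\ell(u_i)}-\frac{h(u_1)}{\ell(u_1)}.
$$

The function $\Gamma_p(u,v(u))\prod_i\ell(u_i)$ extends analytically to the set of spanning batches with no zero member. This set is connected, because its complement is an algebraic set of codimension at least two. The function is nonzero at $u^\rho$. Hence $\Gamma_p(u,v(u))\ne0$ for almost every batch.

Take such a batch and rescale it to be monic. Then $v=v(u)$ lies in $\mathcal C(u)$, say $v=\sum_{a<r}\beta_ac_a$. Put

$$
s(t)=\frac{v}{\mathbf 1-t\sum_{a<r}\beta_ac_{a-1}},\qquad\text{so that}\qquad s(t)=\sum_{a<r}\beta_a\big(c_a+t\,s(t)\,c_{a-1}\big).
$$

The second identity shows that the matrix

$$
\big[S(u_i+ts_i(t)\partial u_i)\big]_{i=1}^n=\sum_{a<r}(S\partial^af)\big(c_a+t\,s(t)\,c_{a-1}\big)^\top+t\,(S\partial^rf)\,s(t)^\top\tag{5.7}
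$$

has rank at most $r$.

Before normalization, $D_u(ts(t))$ differs from (5.7) by $O(t^2)$. Along this path, $\Phi_p$ therefore changes by $t\,\Gamma_p(u,v)+O(|t|^{2p})$. For $p>1/2$ this is negative for small $t$ of the appropriate sign, which proves part 2.

For part 3, put

$$
\mu_i=\frac{\langle Su_i,S\partial u_i\rangle}{\|Su_i\|^2},\qquad \theta_i=\frac{ts_i(t)}{1+t\mu_is_i(t)},\qquad X_i=\theta_i\partial .
$$

The $i$-th column of $D(0)+D'(0)X$ is

$$
\frac{(1-\theta_i\mu_i)Su_i+\theta_iS\partial u_i}{\|Su_i\|},
$$

which is a multiple of the $i$-th column of (5.7). The linearized matrix thus has rank at most $r$. So $\Phi_p$ changes by $t\,\Gamma_p(u,v)+O(t^2)$, and part 3 follows.

*Part 4.* For fixed $\theta\ge0$, the expansion that gave (5.4) also gives

$$
D_{u^\rho}(-\theta\rho s^0)=q\mathbf 1^\top+\rho Q_\theta+O(\rho^2),\qquad q=q_0-\rho\theta\bar sw,\quad Q_\theta=Q-\theta w\tilde s^\top .
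$$

Here $\|q\|=1+O(\rho^2)$, $Q_\theta\mathbf 1=0$ and $Q_\theta^\top q=O(\rho)$. Up to $O(\rho^2)$, the singular values are therefore $\sqrt n$ and those of $\rho Q_\theta$. The value of $\Phi_p$ is

$$
n^{p/2}+\rho^p\|Q_\theta\|_{*,p}^p+o(\rho^p).
$$

The rows of $Q_\theta$ lie in the span of $y^1,\dots,y^{r-1}$, so its rank is $r-1$ for small $\theta$. The derivative of $\|Q_\theta\|_{*,p}^p$ at $\theta=0$ is thus $-p\gamma<0$. Fix a small $\theta>0$, and then a small $\rho$. The resulting value is strictly below that of $z^*$, which corresponds to $\theta=0$. The inequality persists for nearby batches. ∎

**Remark 5.1.** The condition $E^*\ne0$ in Theorem 4.2(2) is needed. On the path used for part 2, take $A$ to be a best rank $r$ approximation and put the remainder, which is $O(t^2)$, into $E$. Then $\|A\|_{*,p}$ changes at first order, while $\|E\|_p=O(t^2)$. Without occlusions, $\Psi_p$ therefore fails on almost every batch from (5.1), for each $p\in(0,1]$.

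**Remark 5.2.** The threshold is a worst case over $U$, and particular spaces may admit larger exponents. The obstruction is nevertheless stable in the following sense. Theorem 5.1(1) provides strictly better points arbitrarily close to $z^*$, and each such inequality survives a small perturbation of the images. For $p\ge1/k$, no radius of minimality is therefore uniform over the spaces near (5.1).

## 6 Conclusion

We determined the exponents for which the quasi-norm alignment model is guaranteed to have the correct alignment as a local minimizer. They are exactly the exponents $p<1/\lceil(n-1)/(n-r)\rceil$. For large batches, the value $p=1/2$ lies on the boundary of this range and outside it, while every smaller exponent is exact even under heavy occlusion. Below the threshold, quadratic smoothing introduces a bias that vanishes at an explicit rate. Linearization of the constraint can destroy exactness at every exponent, so an algorithm that is to inherit the guarantee must use more than the linearized model.
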